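# Robust agents can learn causation without correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that adapts to all local interventions on its environment is known to possess a causal model of it. However, this theorem needs every common cause to be among the variables that are shifted. We ask what the agent must know when some common causes cannot be shifted, and find that the usual order of the causal hierarchy fails. Generically, the agent's policy determines the mechanism of a variable exactly when that variable has a directed path to the task through nothing confounded with it. The observational distribution is harder to obtain: it is determined only when all single-world counterfactuals are. We give a graphical criterion for this, which is exact up to a sharp limit on the amount of confounding, and an exact counting criterion when the utility depends on all variables and confounding is unrestricted. The positive results extend to regret-bounded agents, with error linear in the regret.

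## 1 Introduction

How much must an agent understand about a world in which only some things can change? Richens and Everitt (2024) proved that optimal policies under all mixtures of local interventions almost always determine the causal model of the environment. Their agent must adapt to shifts on a causally sufficient set of variables. A doctor, for instance, would have to adapt to changes in every hidden common cause of treatment and disease, including those that nobody can name or manipulate.

Suppose instead that these causes are left alone. A local intervention replaces the value that a variable would naturally take by a function of that value. Under confounding, the natural value carries information about the hidden causes. Adapting to the shift may therefore require counterfactual knowledge. On the other hand, there is now much more to know, and each shift still tests only a few expected utilities. So where do optimal policies sit in the causal hierarchy? Our answer is the following.

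> *When some common causes cannot be shifted, a robust agent must learn the observational distribution if and only if it must learn every single-world counterfactual. It can learn the entire causal diagram without learning either.*

We characterise which mechanisms the agent must learn in every causal diagram. We then give necessary and sufficient conditions for it to learn the whole model in two broad regimes. In the first, the answer depends only on the graph. In the second, it depends on the number of available decisions, and with binary variables exponentially many can be needed.

**Outline of paper.** Section 2 sets up the problem. Section 3 states and interprets the results. Section 4 covers consequences and limitations, and Section 5 covers related work. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Causal models

The shiftable variables $V_1,\dots,V_n$ are indexed by $V=\{1,\dots,n\}$. Variable $i$ takes values in $\{0,\dots,k_i-1\}$, where $k_i\ge2$. For $A\subseteq V$, the set of joint values $v_A$ is $\operatorname{dom}(A)$.

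A *diagram* $G$ is a directed acyclic graph on $V$ together with bidirected edges. We write $\operatorname{pa}(i)$ for the parents of $i$, and $\operatorname{pa}(A)=\bigcup_{i\in A}\operatorname{pa}(i)$, which may intersect $A$. Variables joined by a bidirected edge are *spouses*. The words *connected* and *component* always refer to the bidirected graph induced on a set. The components of $V$ are the *districts*.

**Definition 1 (Environment).** An environment with diagram $G$ is a finite causal Bayesian network on $V$ and a set $L$ of hidden root variables. The parents of $i$ in $V$ are $\operatorname{pa}(i)$, and any two children of a hidden variable are spouses.

Taking the hidden variables to be roots is standard (Evans, 2016).

**Definition 2 (Kernel).** The kernel of an environment is
$$K(a\mid v)=\sum_l P(l)\prod_{i}P(a_i\mid v_{\operatorname{pa}(i)},l),\qquad a,v\in\operatorname{dom}(V).$$
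Its marginal on $A$ is $K_A(a_A\mid v)$, with $K_\emptyset=1$.

This is the probability that the variables naturally take the values $a$ while their children receive the values $v$. Two properties follow directly.

- **(K1)** $K_A$ depends on $v$ only through $v_{\operatorname{pa}(A)}$.
- **(K2)** $K_{A\cup B}=K_AK_B$ if $A$ and $B$ are disjoint and no bidirected edge joins them.

The observational distribution is $P(v)=K(v\mid v)$. The *mechanism* of $i$ is $K_i(a_i\mid v)=P(a_i\mid \operatorname{do}(v_{V\setminus i}))$. More generally, under $\operatorname{do}(x_A)$ the natural values of all variables, including those in $A$, have law $K(a\mid x_A,a_{V\setminus A})$. These laws are the *single-world counterfactuals* (Richardson and Robins, 2013). Knowing all of them is the same as knowing $K$, and they determine every interventional distribution.

### 2.2 Decision tasks

The agent observes $\mathrm{Pa}_D\subseteq V$ and chooses $d\in\{0,\dots,m\}$, where $m\ge1$. The decision does not affect the environment. The agent receives a known utility $U(d,v_S)\in[0,1]$, where $S\subseteq V$. Put
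$$u_d=U(d,\cdot)-U(0,\cdot),\qquad O=\mathrm{Pa}_D\setminus S,\qquad T=S\cup O.$$

**Assumption 1 (No redundant decisions).** Each decision is uniquely optimal for some distribution on $\operatorname{dom}(S)$.

We assume this throughout. It plays the role of domain dependence in Richens and Everitt (2024), and it stops useless decisions from inflating $m$.

**Definition 3 (Routes).** A *route* from $i$ is a directed path $i\to j_1\to\dots\to j_\ell$ ending in $T$, with $\ell=0$ allowed when $i\in T$. It *passes through* $j_1,\dots,j_\ell$. It is *clean* if it passes through no spouse of $i$. It is an *escape route* if it passes through no member of the district of $i$.

### 2.3 Distributional shifts

We use the shifts of Richens and Everitt (2024), applied to $V$ only. A *local intervention* $f=(f_1,\dots,f_n)$ replaces the natural value $a_i$ of each variable by $f_i(a_i)$. Constant maps give hard interventions. The resulting distribution is
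$$P_f(v)=\sum_lP(l)\prod_i\ \sum_{a_i:f_i(a_i)=v_i}P(a_i\mid v_{\operatorname{pa}(i)},l)=\sum_{a:f(a)=v}K(a\mid v).\tag{1}$$
A *shift* is a mixture of local interventions, possibly with some of the agent's inputs masked. A *$\delta$-optimal oracle* assigns to every shift a policy whose expected utility is within $\delta$ of the best. It is *optimal* if $\delta=0$.

The kernels with diagram $G$ have a vector of free parameters $\theta$ (Appendix A.1). "Almost all" refers to Lebesgue measure on $(\theta,U)$.

**Definition 4 (Identification).** A quantity is *identified* in $G$ if some procedure, given $U$ and any optimal oracle, returns its true value for almost all $(\theta,U)$.

The procedure always knows the variables, their domains, $S$ and $\mathrm{Pa}_D$. Our negative results hold even if it also knows $G$. Our positive results say what it needs to know about $G$.

## 3 Confounding decides what robust agents must learn

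We begin with individual mechanisms, for which the answer is purely graphical.

**Theorem 1.** *In any diagram, the mechanism of $i$ is identified if and only if $i$ has a clean route. In that case the parents of $i$ are also recovered. The procedure needs no knowledge of $G$ if every $k_j\ge3$, and otherwise needs only the bidirected edges.* Proof in Appendix C.

Without confounding every route is clean, and we recover the conclusion of Theorem 1 of Richens and Everitt (2024). The mechanisms then determine the joint distribution. With confounding they do not, and the joint distribution turns out to be as hard to identify as the whole kernel.

**Theorem 2.** *In any diagram, the following are equivalent: (i) the observational distribution is identified; (ii) all observational and interventional distributions are identified; (iii) all single-world counterfactuals are identified.* Proof in Appendix D.

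When these hold we say that *the model is identified*. To state when this happens, let $k=\min_ik_i$. In each district, count the members that are proper ancestors of another member, and let $t$ be the largest count. Let $r=k-1$ if $O=\emptyset$, and $r=\min(k-1,m)$ otherwise.

**Theorem 3.** *If some variable has no escape route, the model is not identified. Conversely, suppose that every variable has an escape route and*
$$r\,(1-1/k)^t\ge1.\tag{2}$$
*Then the model is identified and $G$ is recovered, with the same prior knowledge as in Theorem 1.* Proof in Appendix E.

For $O=\emptyset$, condition (2) allows $t$ up to $1,3,6,20$ when $k=3,4,5,10$, and up to about $k\ln k$ for large $k$. It puts no limit on the number of variables or districts.

*Example:* Take the front-door diagram $X\to Z\to Y$, $X\leftrightarrow Y$, with $T=\{Y\}$. The only route from $X$ passes through its spouse. Even $P(x)$ is therefore not identified, however many decisions the agent has. If the utility also depends on $X$ and $k\ge3$, the whole model is identified.

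Beyond (2), the graph alone no longer decides the matter.

**Theorem 4.** *Let $S=V$ and $\mathrm{Pa}_D=\emptyset$.*

1. *All mechanisms and the whole diagram, including its bidirected edges, are recovered without knowledge of $G$.*
2. *The model is identified, without knowledge of $G$, if*
$$m\prod_{i\in V}(k_i-1)\ \ge\prod_{i\in\operatorname{pa}(V)}k_i.\tag{3}$$
3. *If $G$ has a single district and (3) fails, the model is not identified.*

Proof in Appendix F.

Part 3 covers unrestricted confounding, where all pairs are spouses. For binary variables, $p$ of which have children, the agent must learn the observational distribution exactly when it has more than $2^p$ decisions. Two decisions always suffice for the diagram.

Theorem 4 also shows that (2) is sharp for $O=\emptyset$. Let each of $t$ variables be both a parent and a spouse of one further variable, with all domains of size $k$, $S=V$, $\mathrm{Pa}_D=\emptyset$ and $m=1$. Every variable has an escape route, and (3) reads $(k-1)^{t+1}\ge k^t$, which is (2).

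Appendix B shows the main idea on two variables. Differences between local interventions let us fix the natural values of a set of variables. The price is that we see only differences in the values those variables pass on. The proofs determine when this loss can be undone.

### 3.1 Relaxing optimality

The negative results apply to regret-bounded agents, because an optimal oracle is also $\delta$-optimal. The positive results are stable.

**Theorem 5.** *In each positive case of Theorems 1, 3 and 4, for almost all $(\theta,U)$ there are $c,\delta_0>0$ with the following property. Given $\delta\le\delta_0$ and any $\delta$-optimal oracle, a procedure with the same prior knowledge returns the stated edges exactly and the stated probabilities to within $c\delta$.* Proof in Appendix G.

### 3.2 Interpretation

**Agents.** Under causal sufficiency, adapting to domain shifts on one task supplies enough knowledge to solve other tasks. Our criteria say when this survives confounding.

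**Corollary 1.** *For almost all $(\theta,U)$, optimal policies for all utility functions on $V$ can be obtained from an optimal oracle for $U$, if and only if the model is identified.*

Indeed, $K$ gives every shifted distribution by (1), and hence optimal policies for any utility. Conversely, optimal choices between the payoff $\mathbb 1[V=v]$ and each constant payoff determine $P(v)$, and Theorem 2 applies.

**Causal inference.** Write L1 for the observational distribution and L2 for the interventional distributions, including L1 (Bareinboim et al., 2022). Richens and Everitt (2024) conclude that optimal policies carry the same information as L2. Over the shiftable variables, this can fail in both directions.

**Proposition 1.** *Let $\mathrm{Pa}_D=\emptyset$.*

1. *(More than L2.) Take $X\to Y$, $X\leftrightarrow Y$, with three states each and $S=V$. For almost all $U$, there are two environments with the same L2 and no common optimal oracle.*
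2. *(Less than L1.) For $n\ge2$ binary variables and every $U$, there are two environments with a common optimal oracle whose observational distributions are at total variation distance at least $1-m/2^{n-1}$. The oracle can be that of an agent who believes the variables are independent fair coins.*
3. *(No causal direction.) Let $X,Z,Y$ be pairwise spouses, with $X\to Y\leftarrow Z$ and $S=\{Y\}$. There is a nonempty open set of environments with the further edge $X\to Z$, each of which shares its optimal oracles, for every $U$, with an environment that has $Z\to X$ instead.*

Proof in Appendix H.

With 21 binary variables and 1000 decisions, the distance in part 2 exceeds $0.999$.

## 4 Discussion

**Eliciting world models.** The extraction method of Richens and Everitt (2024) relies on the shifted variables being causally sufficient. When every variable has at least three states, the proof of Theorem 1 replaces this assumption with a test. The policy itself reveals which mechanisms can be recovered.

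**Counterfactual knowledge.** Consider the shift "give dose 0 to the patients who would have taken dose 1". Its outcome depends on how those particular patients respond to dose 0. Theorems 3 and 4 give conditions under which an agent that handles such shifts must know all quantities of this kind, even when observation and ordinary experiments leave them open.

**Limitations.** Theorems 1 and 2 cover all diagrams. Our characterisation of when the whole model is identified leaves one case open: every variable has an escape route, (2) fails, and neither part 2 nor part 3 of Theorem 4 applies. The utility is known and does not depend directly on hidden variables. The positive results can fail for non-generic utilities. The procedures can use exponentially many shifts, and the constants in Theorem 5 depend on the environment and utility.

## 5 Related work

The closest work is Richens and Everitt (2024). From it we take local interventions, policy oracles and the use of indifference points to measure expected utilities. Ceriscioli and Mohan (2025) remove a different assumption of that paper, by letting decisions affect the environment. Richens et al. (2025) and Nayebi (2026) recover transition models from agents that pursue many goals. Nayebi notes that such models do not determine cross-world counterfactuals, which is consistent with our single-world results. Bellot et al. (2025) allow confounding and study the reverse problem of bounding an agent's behaviour under new shifts from behavioural data.

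Interventions that depend on natural values are studied by Richardson and Robins (2013) and, for bandits, by Bareinboim et al. (2015). Ansanelli et al. (2024) determine which causal structures can be distinguished when the kernel is observed directly. Here only the decision is observed, and the question is whether the kernel can be recovered at all.

Several of our tools have earlier sources. Factorisation over districts goes back to Tian and Pearl (2002). Our parameters follow Drton and Richardson (2008), and Lemma 1 is a version of the full-dimensionality theorem of Evans (2018), which we prove directly. The ratio used for Theorem 1 is analogous to the instrumental-variable ratio (Imbens and Angrist, 1994). Probing a variable along a path to a single output resembles the test paths of Angluin et al. (2009), whose function injection queries are local interventions on unconfounded circuits. Lemma 5 combines a theorem of Rado (1942) with a standard symmetry argument for submodular functions.

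## 6 Conclusion

Robustness still forces causal knowledge when common causes cannot be shifted. Clean routes decide which mechanisms an agent must learn, and escape routes, within a sharp limit on confounding, decide whether it must learn the whole model. When it must, it also learns counterfactuals. When it need not, it may know every causal relation and act optimally under every shift while being wrong about how often things happen.

## A Preliminaries

A vector of values is *positive* if none of its entries is $0$. We write $\mathbf 1$ for an all-ones vector of any length. We repeatedly use the fact that finitely many nonzero polynomials are simultaneously nonzero almost everywhere.

### A.1 Parameterisation

The parameters $\theta$ are the numbers $K_B(b\mid x)$, for $B$ nonempty and connected, $b\in\operatorname{dom}(B)$ positive, and $x\in\operatorname{dom}(\operatorname{pa}(B))$. For fixed $B$ and $b$ we call $K_B(b\mid\cdot)$ a *block*.

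By (K2), if $a$ is positive then $K_A(a\mid\cdot)$ is a product with one block for each component of $A$. The other entries of $K$ follow by inclusion–exclusion. Hence $K$ is a polynomial function of $\theta$.

Let $\Theta_G$ be the set of parameters of environments with diagram $G$. It is a countable union of compact sets, so it is measurable. Let $\theta^\circ$ be the parameter of the uniform kernel.

**Lemma 1.** *$\Theta_G$ contains a neighbourhood of $\theta^\circ$.*

*Proof.* Fix a rooted spanning tree of bidirected edges for each connected $B$. For each parameter index $\gamma=(B,b,x)$ and each edge $e$ of that tree, introduce a hidden fair sign $\xi_{\gamma,e}$ whose children are the ends of $e$.

Given $\eta>0$ and numbers $\tau_\gamma$, put $c_{\gamma,i}=\tau_\gamma/\eta^{|B|-1}$ at the root and $c_{\gamma,i}=\eta$ at the other $i\in B$. For $a_i\ne0$ set
$$P(a_i\mid v_{\operatorname{pa}(i)},\xi)=\sum_\gamma c_{\gamma,i}\prod_{e\ni i}\xi_{\gamma,e},$$
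where the sum is over $\gamma=(B,b,x)$ with $i\in B$, $b_i=a_i$ and $x_{\operatorname{pa}(i)}=v_{\operatorname{pa}(i)}$. Give the remaining mass to $a_i=0$.

Let $\tau^\circ_\gamma$ be $1/k_i$ when $B=\{i\}$ and $0$ when $|B|>1$. For a small fixed $\eta$ and all $\tau$ near $\tau^\circ$, these are valid probabilities.

Now expand $\mathbb E_\xi\prod_{i\in A}P(a_i\mid v_{\operatorname{pa}(i)},\xi)$ for positive $a$. In each term, every $i\in A$ chooses an index $\gamma$. The term has nonzero mean only if every sign in it occurs twice. This means that each chosen $\gamma=(B,b,x)$ is chosen by all members of $B$. Therefore
$$K_A(a\mid v)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\tau_{(B,a_B,v_{\operatorname{pa}(B)})},$$
where $\mathcal P$ ranges over partitions of $A$ into connected sets.

So $\theta_\gamma$ equals $\tau_\gamma$ plus a polynomial in coordinates belonging to smaller sets. This triangular map is a homeomorphism, and it sends $\tau^\circ$ to $\theta^\circ$. ∎

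The utilities satisfying Assumption 1 also have positive measure. The condition is open, and it holds for $U=1-(d/m-\mathbb 1[v_s=0])^2$ with $s\in S$.

### A.2 Policy oracles

For a function $w$ put $F_w(f)=\sum_vw(v)P_f(v)$. Let
$$W=\{\mathbb 1[v_O=o]\,u_d(v_S): o\in\operatorname{dom}(O),\ 1\le d\le m\}.$$

**Lemma 2.** *A $\delta$-optimal oracle determines $F_w(f)$, for all $w\in W$ and all $f$, to within $c_U\delta$, where $c_U$ depends only on $U$.*

*Proof.* Write $U_d=U(d,\cdot)$. Call $d,d'$ *adjacent* if they are exactly the optimal decisions for some distribution of full support on $\operatorname{dom}(S)$.

We first show that the adjacency graph is connected. No three of the $U_d$ are collinear, since the middle one could never be uniquely optimal. Three-way ties therefore lie in finitely many affine subspaces of codimension two in the simplex. Given two decisions, choose generic distributions of full support at which each is uniquely optimal. The segment between them misses those subspaces. Along it, the optimal decision changes only between adjacent decisions.

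Fix adjacent $d,d'$, with witness $\rho$, and put $b=U_d-U_{d'}$. By Assumption 1, $b$ takes both signs. So there is a vector $e$ with sum zero and $\langle e,b\rangle=1$.

Consider the following shift, with the inputs masked to $O$. With probability $q$, apply $f$. Otherwise set all variables by hard interventions, with $v_O=o$ and $v_S$ drawn from $\rho+\tau e$. Choose $q\le1/2$, depending only on $U$, so small that for all $|\tau|\le2q$:

- $\rho+\tau e$ is a distribution;
- in context $o$, all other decisions are worse than both $d$ and $d'$, whatever $P_f$ is.

Choosing $d$ rather than $d'$ in context $o$ gains expected utility $(1-q)\tau+qy$, where $y=\mathbb E_{P_f}[\mathbb 1[v_O=o]\,b]\in[-1,1]$.

Call a candidate for $P_f$ *compatible* if it makes the oracle's answers $\delta$-optimal on all these shifts, for all $o$ and all adjacent pairs. The true $P_f$ is compatible. Suppose two compatible candidates give values $y>y'$. Choose $\tau$ with $(1-q)\tau=-q(y+y')/2$, so that $|\tau|\le2q$. The gains under the two candidates are $\pm q(y-y')/2$. Every decision then loses at least $q(y-y')/2$ under one of them. The two regrets of any policy sum to at least this amount, so $y-y'\le4\delta/q$.

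Now take any compatible candidate, and sum this bound along a path of adjacent decisions from $0$ to $d$. ∎

Conversely, two environments have the same optimal oracles if their $F_w$ agree for every function $w$ of $v_T$. When $\mathrm{Pa}_D=\emptyset$, agreement for $w=u_1,\dots,u_m$ is enough.

We now put the numbers $F_w(f)$ in a more useful form. For a function $h(v)$, let $\partial_ih(v)$ be $h(v)$ minus its value with $v_i$ replaced by $0$. Let $\partial_A=\prod_{i\in A}\partial_i$, and define
$$Q^w_A(a\mid v)=\partial_A\big[w\,K_A(a\mid\cdot)\big](v),\qquad a\in\operatorname{dom}(A).$$

**Lemma 3.** *Every $Q_A^w(a\mid v)$ is a fixed linear combination of the $F_w(f)$. Every $F_w(f)$ is a fixed linear combination of the $Q^w_A(a\mid v)$ with $A\subseteq V$ and $a$ positive.*

*Proof.* For one variable, define the matrices
$$M_f(a,v)=\mathbb 1[f(a)=v],\qquad J_x(a,v)=\mathbb 1[v=x],$$
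$$E_{b,x}(a,v)=\mathbb 1[a=b]\,(\mathbb 1[v=x]-\mathbb 1[v=0]).$$
By (1), pairing the array $w(v)K(a\mid v)$ with $\bigotimes_iM_{f_i}$ gives $F_w(f)$. Pairing it with $\bigotimes_{i\in A}E_{b_i,x_i}\otimes\bigotimes_{i\notin A}J_{x_i}$ gives $Q^w_A(b\mid x)$.

Now $J_x=M_f$ for the constant map $f\equiv x$. Also $E_{b,x}=M_f-J_0$, where $f$ sends $b$ to $x$ and everything else to $0$. In the other direction,
$$M_f=J_{f(0)}+\sum_{b\ne0}\big(E_{b,f(b)}-E_{b,f(0)}\big).$$
Taking tensor products proves both claims. ∎

Thus an optimal oracle determines $Q^w_A$ for every $w$ in the span of $W$. This span contains
$$w_*=u_1(v_S)\prod_{j\in O}(1+v_j).$$
We write $Q_A$ for $Q_A^{w_*}$.

### A.3 Algebraic tools

**Lemma 4.** *Let $A,R\subseteq V$ and let $a\in\operatorname{dom}(R)$ be positive.*

1. *If $A\not\subseteq T\cup\operatorname{pa}(R)$, then $\partial_A[wK_R(a\mid\cdot)]=0$ for every function $w$ of $v_T$.*
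2. *If $A\subseteq T\cup\operatorname{pa}(R)$ and $v_A$ is positive, then $\partial_A[w_*K_R(a\mid\cdot)](v)$ is a nonzero polynomial in $(\theta,U)$.*
3. *If $R\cup\{i\}\subseteq T\cup\operatorname{pa}(R)$, then some route from $i$ passes only through $R$.*

*Proof.* For part 1, by (K1) the function $wK_R$ does not depend on some coordinate in $A$.

To show that a polynomial is nonzero we may substitute any real values. For part 2, take $u_1=\prod_{j\in S}(1+v_j)$, and set each block on $B$ equal to $\prod_{j\in\operatorname{pa}(B)}(1+v_j)$. Then $w_*K_R=\prod_j(1+v_j)^{e_j}$, with $e_j\ge1$ for $j\in A$. Applying $\partial_A$ replaces each factor with $j\in A$ by $(1+v_j)^{e_j}-1>0$.

For part 3, start at $i$ and move to a child in $R$ until $T$ is reached. This terminates by acyclicity. ∎

The next lemma uses Rado's theorem in the following form. Finitely many subspaces $Z_x$ of a finite-dimensional vector space contain linearly independent vectors $z_x\in Z_x$ if and only if $\dim\sum_{x\in X}Z_x\ge|X|$ for every set $X$ of indices.

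**Lemma 5.** *Let $I\subseteq A$, and let $w_1,\dots,w_s$ be functions on $\operatorname{dom}(A)$. Consider the linear map $g\mapsto(\partial_A[w_jg])_{j\le s}$ on functions $g$ of $v_I$. If*
$$s\prod_{i\in A}(k_i-1)\ge\prod_{i\in I}k_i,$$
*it is injective for almost all $w_1,\dots,w_s$. Otherwise it is never injective.*

*Proof.* The operator $\partial_A$ is a tensor product and has rank $\prod_{i\in A}(k_i-1)$. This gives the last claim. Its null space is spanned by the functions that do not depend on some coordinate in $A$. That space is invariant under permuting the values of any variable.

For $x\in\operatorname{dom}(I)$, let $E_x$ be the space of functions supported on $\{v_I=x\}$, and let $Z_x=(\partial_AE_x)^s$. Our map sends $\mathbb 1[v_I=x]$ to an element of $Z_x$ that depends only on the restrictions of the $w_j$ to $\{v_I=x\}$. These images can therefore be prescribed freely and independently in the spaces $Z_x$.

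By Rado's theorem, some choice of the $w_j$ gives an injective map provided that
$$\phi(X)=\dim\sum_{x\in X}Z_x-|X|\ge0\quad\text{for all }X\subseteq\operatorname{dom}(I).$$
The function $\phi$ is submodular, so the union of two minimisers is a minimiser. Hence there is a unique largest minimiser.

By the invariance of the null space, $\phi$ is unchanged when the values of the variables in $I$ are permuted. These permutations act transitively on $\operatorname{dom}(I)$. The largest minimiser is therefore $\emptyset$ or $\operatorname{dom}(I)$. We have $\phi(\emptyset)=0$, and $\phi(\operatorname{dom}(I))\ge0$ by hypothesis.

So some maximal minor of the map is a nonzero polynomial in the $w_j$. ∎

The last lemma supplies the negative results.

**Lemma 6.** *Let $B$ be connected. The block $K_B(\mathbf 1\mid\cdot)$ is not identified in either of these cases.*

1. *Some $i\in B$ has no route that passes only through variables outside $B$ with no spouse in $B$.*
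2. *$B=V$, $\mathrm{Pa}_D=\emptyset$ and (3) fails.*

*Proof.* For each $U$ we find a nonzero function $g$ of $v_{\operatorname{pa}(B)}$ with the following property. Two environments whose parameters differ only by adding $\varepsilon g$ to this block have the same optimal oracles.

For positive $a$, the addition affects $Q^w_A(a\mid\cdot)$ only if $B$ is a component of $A$ and $a_B=\mathbf 1$. Then $R=A\setminus B$ contains no spouse of a member of $B$, and the change is
$$\varepsilon\,\partial_A[wK_R(a_R\mid\cdot)\,g].$$

In case 1, take $g=1$. If the change were nonzero for some function $w$ of $v_T$, parts 1 and 3 of Lemma 4 would give a route from $i$ through $R$. No such route exists.

In case 2, only $A=V$ is affected. Lemma 5 gives a nonzero $g$ with $\partial_V[u_dg]=0$ for all $d$.

In both cases, Lemma 3 shows that the relevant $F_w$ are unchanged, so the optimal oracles are the same.

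Suppose a procedure identifies the block. Choose $U$ for which it is correct outside a null set $N$ of parameters. By Lemma 1, $\Theta_G\setminus N$ has positive measure. By Fubini's theorem, some line in the direction $g$ meets this set twice. The two points have different blocks and a common optimal oracle, which is a contradiction. ∎

## B Simplified proof

Take $X\to Y$, $X\leftrightarrow Y$, with $S=V$ and two decisions. Put $\Delta(x,y)=u_1(x,y)-u_1(x,0)$. The oracle reveals
$$Q_Y(a\mid x,y)=K_Y(a\mid x)\,\Delta(x,y).$$
The mechanism of $Y$ follows by division, and so does that of $X$ in the same way. About the joint law, the oracle reveals only
$$Q_{XY}(a\mid x,y)=K(a\mid x)\Delta(x,y)-K(a\mid0)\Delta(0,y).$$

For binary variables this is one equation in the two unknowns $K(a\mid0)$ and $K(a\mid1)$, so the dependence between $X$ and $Y$ is undetermined. If $Y$ has three states, the choices $y=1,2$ give two equations, which are generically independent. The proof of Theorem 3 finds enough such equations along the escape routes.

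## C Proof of Theorem 1

Necessity is case 1 of Lemma 6 with $B=\{i\}$.

For sufficiency, suppose first that $R\subseteq V\setminus i$ contains no spouse and no parent of $i$. Then $K_{R\cup i}=K_iK_R$, and $K_i$ does not depend on $v_{R\cup i}$. Hence
$$Q_{R\cup i}(a_i,a_R\mid v)=K_i(a_i\mid v)\;\partial_iQ_R(a_R\mid v).\tag{4}$$
It remains to find a suitable $R$ from the oracle.

Call $R\subseteq V\setminus i$ *admissible for $i$* if it passes two tests. The first is
$$\partial_iQ_R(\mathbf 1\mid\mathbf 1)\ne0.$$
If the bidirected edges are known, the second test is that $R$ contains no spouse of $i$. Otherwise all $k_j\ge3$, and the second test is that, for every $j\in R$,
$$Q_{R\cup i}(\mathbf 1\mid\mathbf 1)\;\partial_iQ_R(\mathbf 1^j\mid\mathbf 1)=Q_{R\cup i}(\mathbf 1^j\mid\mathbf 1)\;\partial_iQ_R(\mathbf 1\mid\mathbf 1).\tag{5}$$
Here $\mathbf 1^j$ is $\mathbf 1$ with entry $j$ changed to $2$.

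For almost all $(\theta,U)$, the following hold.

- **(A1)** If $R$ is admissible, then $R\cup i\subseteq T\cup\operatorname{pa}(R)$ and $R$ contains no spouse of $i$.
- **(A2)** If $R\cup i\subseteq T\cup\operatorname{pa}(R)$ and $R$ contains no spouse or parent of $i$, then $R$ is admissible.

By Lemma 4, the first test is almost always equivalent to the inclusion. Together with (4), this gives (A2).

For (A1), suppose that the inclusion holds and $j\in R$ is a spouse of $i$. Let $B$ be the component of $R\cup i$ containing both. The left side of (5) is a nonzero polynomial by Lemma 4, and it is homogeneous of degree one in the block $K_B(\mathbf 1\mid\cdot)$. That block does not occur on the right side. So (5) fails almost everywhere, which proves (A1).

Now suppose $i$ has a clean route. The variables it passes through are descendants of $i$, so they form an admissible set by (A2). Let $R$ be any inclusion-minimal admissible set. By (A1) and Lemma 4, some clean route from $i$ passes only through $R$. By (A2) and minimality, it passes through all of $R$. Hence $R$ contains no parent of $i$, and (4) applies.

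Take $a_R=\mathbf 1$ and $v_{R\cup i}=\mathbf 1$ in (4). By Lemma 4, the last factor is almost always nonzero for every value of the remaining coordinates. Since $K_i$ does not depend on $v_{R\cup i}$, division recovers all of $K_i$.

For almost all $\theta$, the coordinates on which $K_i$ depends are exactly $\operatorname{pa}(i)$. ∎

## D Proof of Theorem 2

Clearly (iii) implies (ii), and (ii) implies (i). Assume (i).

Let $\pi=(\pi_1,\dots,\pi_n)$ be a local intervention consisting of permutations. Applying it permanently gives a new environment with the same diagram. Its kernel is $K^\pi(a\mid v)=K(\pi^{-1}a\mid v)$; call its parameter $\theta^\pi$.

By (1), applying $f$ to the new environment gives the distribution $P_{f\circ\pi}$. An optimal oracle for the original environment therefore yields one for the new environment: replace each $f$ in a query by $f\circ\pi$.

The map $\theta\mapsto\theta^\pi$ is a polynomial bijection of $\Theta_G$, and its inverse $\theta\mapsto\theta^{\pi^{-1}}$ is polynomial too. So it preserves null sets. For almost all $(\theta,U)$, the procedure in (i) thus succeeds on all of these finitely many environments.

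It returns $K^\pi(v\mid v)=K(\pi^{-1}v\mid v)$ for every $\pi$ and $v$. Every pair $(a,v)$ has the form $(\pi^{-1}v,v)$ for some $\pi$, so we obtain all of $K$. ∎

## E Proof of Theorem 3

If $i$ has no escape route, apply case 1 of Lemma 6 with $B$ the district of $i$. The kernel is not identified, so neither is the model.

Now assume (2) and that every variable has an escape route. Escape routes are clean, so Theorem 1 gives all directed edges. Renumber the variables so that parents precede children.

For $i=n,\dots,1$ we recover $K_H$, where $H=\{i,\dots,n\}$, from the oracle and $K_{H\setminus i}$. Once $K_H$ is known, so are the bidirected edges within $H$. Indeed, for almost all $\theta$, we have $j\leftrightarrow j'$ if and only if $K_{\{j,j'\}}\ne K_jK_{j'}$.

**The procedure.** Enumerate the pairs $(C,R)$ such that:

- $C$ consists of $i$ and a union of components of $H\setminus i$;
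- $R\subseteq H\setminus C$ is admissible for $i$.

By (A1), no bidirected edge joins $C$ and $R$, so $K_{C\cup R}=K_CK_R$. On functions $g$ of $v_{\operatorname{pa}(C)}$, define the linear map
$$\Lambda g=\big(\partial_{C\cup R}[wK_R(a_R\mid\cdot)\,g]\big)_{w\in W,\ a_R\text{ positive}}.$$
This map is known, because $R\subseteq H\setminus i$. For every $a_C$, it sends $K_C(a_C\mid\cdot)$ to the known functions $Q^w_{C\cup R}(a_C,a_R\mid\cdot)$.

If $\Lambda$ is injective, solve for $K_C$, and accept the pair if
$$Q_H(\mathbf 1\mid\mathbf 1)=\partial_H\big[w_*K_C(\mathbf 1\mid\cdot)K_{H\setminus C}(\mathbf 1\mid\cdot)\big](\mathbf 1).\tag{6}$$
For the first accepted pair, output $K_H=K_CK_{H\setminus C}$.

**An accepted pair gives the right answer.** Let $C_*$ be the component of $H$ containing $i$. Every variable has a route and $H$ is closed under taking children, so $H\subseteq T\cup\operatorname{pa}(H)$. By Lemma 4, the left side of (6) is a nonzero polynomial. It is homogeneous of degree one in the block $K_{C_*}(\mathbf 1\mid\cdot)$.

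If $C_*\not\subseteq C$, this block does not occur on the right side, so (6) fails almost everywhere. If $C_*\subseteq C$, then $C$ is a union of components of $H$, and the output is correct by (K2).

**Some pair is accepted.** Take $C=C_*$, for which (6) holds. We must find an admissible $R$ for which $\Lambda$ is almost always injective.

*Step 1: merge the routes.* The set $C$ lies in one district. Add an escape route for each member of $C$ in turn, stopping it when it first meets a route already added. Let $R$ be the set of variables these routes pass through, and let $A=C\cup R$. Then $R\subseteq H\setminus i$, and $R$ is disjoint from the district.

Each $j\in A$ now has a unique *successor*. This is the next variable on its route, except at the end of a route, where it is the symbol $\mathsf U$ if $j\in S$ and the symbol $\mathsf D$ if $j\in O$. In particular $A\subseteq T\cup\operatorname{pa}(R)$, so $R$ is admissible by (A2).

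For $y\in R\cup\{\mathsf U,\mathsf D\}$, let $N_y$ be the set of variables with successor $y$, and let $I_y=N_y\cap\operatorname{pa}(C)$. The sets $N_y$ partition $A$.

*Step 2: count.* Each member of $N_y$ lies on the chain of successors starting from some $c\in C$. A chain meets $N_y$ at most once, so distinct members of $N_y$ come from distinct $c$. If the member lies in $\operatorname{pa}(C)$, its $c$ is a proper ancestor of another member of $C$. Hence $|I_y|\le t$.

If $O=\emptyset$, the chain from the last member of $C$ reaches $N_{\mathsf U}$, and no variable on it lies in $\operatorname{pa}(C)$. So in that case $N_{\mathsf U}\setminus I_{\mathsf U}\neq\emptyset$.

*Step 3: factorise $\Lambda$.* The minors of $\Lambda$ are polynomials in $(\theta,U)$. It suffices to find one real substitution that makes $\Lambda$ injective.

For connected $B\subseteq R$, set
$$K_B(a_B\mid v)=\prod_{y\in B}\varphi_{y,a_y}(v_{N_y}),$$
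with functions $\varphi$ to be chosen. This is allowed because $N_y\subseteq\operatorname{pa}(y)$. Set $u_d=\varphi_{\mathsf U,d}(v_{N_{\mathsf U}})$. Let the functions $\varphi_{\mathsf D,\alpha}$ be the indicators of the points of $\operatorname{dom}(N_{\mathsf D})$.

Each $\varphi_{\mathsf D,\alpha}u_d$ is a sum of members of $W$. It is therefore enough to prove injectivity with these functions in place of $W$. The resulting map is the tensor product of the identity on functions of $v_{\operatorname{pa}(C)\setminus A}$ with the maps
$$\Lambda_y:\ g(v_{I_y})\mapsto\big(\partial_{N_y}[\varphi_{y,\alpha}\,g]\big)_\alpha,\qquad y\in R\cup\{\mathsf U,\mathsf D\}.$$

*Step 4: make each factor injective.* By Lemma 5, $s$ free functions suffice for $\Lambda_y$ when
$$s\prod_{j\in N_y\setminus I_y}(k_j-1)\prod_{j\in I_y}(1-1/k_j)\ge1.$$

- For $y\in R$ we have $s=k_y-1$. The left side is at least $(k-1)(1-1/k)^t$, so (2) suffices.
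- For $y=\mathsf U$ we have $s=m$. The left side is at least $m(1-1/k)^t$. If $O=\emptyset$, Step 2 supplies a further factor of at least $k-1$. In both cases (2) suffices.
- For $y=\mathsf D$ the map is injective directly, because $\partial_{N_{\mathsf D}}$ sends each point indicator to a nonzero function.

A tensor product of injective maps is injective. So $\Lambda$ is injective for almost all $(\theta,U)$, and the pair is accepted. At $i=1$ we obtain $K$ and $G$. ∎

## F Proof of Theorem 4

**Part 1.** Since $T=V$, equation (4) with $R=\emptyset$ gives every mechanism, and hence every directed edge. For $i\ne j$, test whether
$$Q_{\{i,j\}}(\mathbf 1\mid\mathbf 1)=\partial_{\{i,j\}}\big[w_*K_i(1\mid\cdot)K_j(1\mid\cdot)\big](\mathbf 1).$$
If $i$ and $j$ are not spouses, this holds by (K2). If they are, the left side is a nonzero polynomial by Lemma 4. It is homogeneous of degree one in a block that does not occur on the right, so equality fails almost everywhere.

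**Part 2.** For every $a$ and $d$, the oracle gives $Q^{u_d}_V(a\mid\cdot)=\partial_V[u_dK(a\mid\cdot)]$. The function $K(a\mid\cdot)$ depends only on $v_{\operatorname{pa}(V)}$, and $\operatorname{pa}(V)$ is known from part 1. By (3) and Lemma 5, these equations determine $K(a\mid\cdot)$ for almost all $U$.

**Part 3.** This is case 2 of Lemma 6. ∎

## G Proof of Theorem 5

Fix an order for each enumeration in Appendices C, E and F. Test injectivity of a matrix $\Lambda$ by $\det(\Lambda^\top\Lambda)\ne0$, and solve $\Lambda g=z$ by $g=(\Lambda^\top\Lambda)^{-1}\Lambda^\top z$. Each procedure is then a finite sequence of arithmetic operations and zero tests on $U$ and the numbers $F_w(f)$. For almost all $(\theta,U)$, its run on the exact inputs is correct and never divides by zero. Fix such a pair.

Run the procedure on the estimates from Lemma 2, replacing each test $x=0$ by $|x|\le\sqrt\delta$. We show by induction on the steps that, for small $\delta$, it follows the exact run and computes every quantity to within $O(\delta)$.

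Arithmetic preserves this error bound, since the exact denominators are nonzero. At a test, a quantity whose exact value is zero has size $O(\delta)$, which is at most $\sqrt\delta$ for small $\delta$. A quantity whose exact value is nonzero has size greater than $\sqrt\delta$ for small $\delta$. So the test has its exact outcome.

The edges are determined by the outcomes of tests, and the probabilities are among the computed quantities. ∎

## H Proof of Proposition 1

**Part 1.** Start from the uniform kernel and add to $K(a_X,a_Y\mid x)$ the term
$$\varepsilon\,\mathbb 1[x=0]\,\big(\mathbb 1[a_X=1]-\mathbb 1[a_X=2]\big)\big(\mathbb 1[a_Y=1]-\mathbb 1[a_Y=2]\big).$$
By Lemma 1, the result is the kernel of an environment for small $\varepsilon>0$. The addition changes none of $K_X$, $K_Y$ and $K(v\mid v)$, so L2 is unchanged.

Since $4m\ge3$, Lemma 5 shows that for almost all $U$ the two kernels give different $Q_V^{u_d}$ for some $d$. By Lemmas 2 and 3, they have no common optimal oracle.

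**Part 2.** Write the values as $\pm1$, and put $x=(v_1,\dots,v_{n-1})$. For $j<n$, let the natural value of $V_j$ be a hidden fair sign $L_j$. Given a function $z(x)\in[-1,1]$, let the natural value of $V_n$ have conditional mean $z(x)\prod_{j<n}L_jx_j$.

If $f_n$ is constant, $P_f$ does not depend on $z$. The same holds if some other $f_j$ is constant, because $L_j$ is then independent of $x$ and the other signs, and averages out. Otherwise each $f_j$ is multiplication by a sign $s_j$, and
$$P_f(x,v_n)=2^{-n}\Big(1+v_n\,z(x)\prod_{j\le n}s_j\Big).$$
Hence the optimal oracles are the same as for $z=0$ whenever
$$\sum_xz(x)\,[u_d(x,1)-u_d(x,-1)]=0\qquad(1\le d\le m).$$
The environment with $z=0$ consists of independent fair coins.

These $m$ equations cut out a nonempty polytope in the cube $[-1,1]^{2^{n-1}}$. Let $z$ be a vertex. At most $m$ of its coordinates lie strictly between $-1$ and $1$, since otherwise we could move them in both directions along a nonzero solution of the equations. The environments given by $z$ and $-z$ have observational distributions at total variation distance
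$$2^{-(n-1)}\sum_x|z(x)|\ge1-m/2^{n-1}.$$

**Part 3.** In both diagrams every nonempty set $A$ is connected. If $Y\notin A$, the last member of $A$ in the causal order lies outside $T\cup\operatorname{pa}(A)$. So $Q^w_A=0$ for every function $w$ of $v_Y$, by Lemma 4. If $Y\in A$, then $\operatorname{pa}(A)=\{X,Z\}$ in both diagrams, so the blocks on $A$ have the same form in both.

Take any parameter close to $\theta^\circ$ in the diagram with $X\to Z$. Copy its blocks on sets containing $Y$ to the diagram with $Z\to X$, and give the other blocks their uniform values. By Lemma 1 this is the parameter of an environment. By Lemma 3, the two environments have the same $F_w$ for every function $w$ of $v_Y$. They therefore have the same optimal oracles for every $U$. ∎
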